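\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\allowdisplaybreaks
\newcommand{\Scal}{\mathcal S}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\1}{\mathbf 1}
\newcommand{\umu}{\underline{\mu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}

\title{Optimal Single-Trajectory Complexity of\\
Markov Decision Processes with Many Constraints}
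\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long one Markovian trajectory must be in order to solve a discounted constrained Markov decision process (CMDP) with $N$ constraints. Suppose that every state has stationary probability at least $\umu$. We show that, up to a logarithmic factor independent of $N$ and an additive mixing term,
\[
\frac{|\Acal|\log (N+1)}{\umu(1-\gamma)^3\delta^2}
\]
steps with uniformly random actions bring the optimality gap and every constraint violation below $\delta$. A matching lower bound for such trajectories, which includes the factor $\log N$, holds for all $N\le e^{|\Scal|}$. Choosing the actions adaptively can save at most a logarithmic factor. Earlier bounds with the optimal dependence on $1-\gamma$ pay a factor $N$ or $|\Scal|$ in place of $\log N$. Our main tool is a transfer principle. Given \emph{any} planner, however badly it overfits its empirical model, we build a policy whose true performance equals the planner's average in-sample performance up to the minimax error. The policy writes each transition it observes into its data set and plans again. A stationary policy attains the same leading term, up to a logarithm, at an additional cost of order $1/\delta$.
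\end{abstract}

\section{Introduction}

In a constrained Markov decision process (CMDP), an agent maximizes a discounted reward while keeping several other discounted sums above given thresholds \citep{altman}. The number of these requirements can be large. A power network may have one for each line and each contingency, and a robot may have one for each region that it should avoid.

A physical system usually cannot be placed in a state of our choice, so the data come from one continuing trajectory. \citet{zeng} gave the first finite-time analysis of an online primal-dual actor-critic method in this setting. Their algorithm keeps one critic per constraint, and their error bound after $K$ steps is $\Ocal(N^2\log K/K^{1/6})$. This bound reaches $\delta$ when $K$ is of order $N^{12}/\delta^6$. They leave open how far the rate can be improved.

In this paper we determine how long the trajectory has to be. The difficult parameter is $N$. With a fixed list of rewards, a union bound costs only $\log N$. A CMDP is different because its solution is optimal for a combination of the $N+1$ rewards, and this combination is itself fitted to the data. The existing analyses that are sharp in the horizon control all combinations, which costs a factor $N$, or all value functions, which costs a factor $|\Scal|$. We show that neither cost is necessary.

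\subsection{Main Contributions}

Write $H=1/(1-\gamma)$. Our main result is that $\Ocal(H^3L/\delta^2)$ transitions from each state-action pair suffice, where $L$ is a single logarithm of $N$ and the other parameters (Theorem~\ref{thm:main}). It covers every $\delta\in(0,H]$ and does not need Slater's condition. The mixing time enters the resulting trajectory length only additively. Under Slater's condition all constraints can be met exactly (Corollary~\ref{cor:zero}). Theorem~\ref{thm:lower} gives the matching lower bound, against arbitrary output policies.

The policy in Theorem~\ref{thm:main} depends on its history. Theorem~\ref{thm:stationary} converts it into a stationary policy at the price of a logarithmic factor and a lower-order term.

The upper bounds rest on Proposition~\ref{prop:transfer}, which is not specific to constraints. It says that the in-sample performance of an arbitrary model-based planner can be reproduced in the true environment.

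\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Constraints & Transitions per state-action pair\\
\midrule
\citet{vaswani} & $1$ & $H^3/\delta^2$\\
\citet{hasan} & $N$ & $|\Scal|H^3\log N/\delta^2$\\
\citet{buckley} & $N$ & $NH^3/\delta^2$\\
Theorem~\ref{thm:main} (history-dependent) & $N$ & $H^3\log N/\delta^2$\\
Theorem~\ref{thm:stationary} (stationary) & $N$ & $(H^3/\delta^2+|\Scal||\Acal|H^4/\delta)\log N$\\
\bottomrule
\end{tabular}
\caption{Sufficient sample sizes for gap and violations at most $\delta$. Logarithms other than $\log N$ are omitted. The first three results are stated for a simulator.}
\label{tab}
\end{table}

\subsection{Related Works}

Primal-dual actor-critic methods for CMDPs go back to \citet{borkar}. Finite-time guarantees were obtained by \citet{ding} for natural policy gradient and by \citet{zeng} for a single trajectory. Recent work studies the last iterate \citep{lu} and, without constraints, the rate $\delta^{-2}$ for single-loop actor-critic methods \citep{hamza}. For unconstrained problems, \citet{li} attain the leading term $H^3/\delta^2$ per pair from one trajectory.

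The closest results are those in Table~\ref{tab}. \citet{vaswani} settle the case of one constraint. \citet{buckley} extend it with a factor $N$, or $N^3$ for exact feasibility, and ask for a logarithmic dependence. Our results apply to their sampling model as well. \citet{chen} learn a CMDP from a Markovian trajectory under the weaker assumption that one optimal policy is covered. Their bound has the factor $H^4\min\{|\Scal||\Acal|,|\Scal|+N\}$, multiplied by a coverage coefficient and the squared mixing time. Learning a model that is accurate for all relevant rewards gives an overhead of $\min\{N,|\Scal|\}$ \citep{miryoosefi} or $|\Scal|$ \citep[Theorem 5.1]{wang}.

Our proof borrows several ideas. Averaging over subsamples is bagging \citep{breiman}, which stabilizes arbitrary algorithms \citep{soloff}. Keeping two candidates for each sample is the supersample of \citet{steinke}. Lemma~\ref{lem:bits} is a form of Chang's inequality, with the entropy proof of \citet{imr}. Deriving a tail bound by conditioning on the bad event follows \citet{marton}. Lemma~\ref{lem:flow} is a version of the total variance argument of \citet{lattimore} and \citet{azar}. Adding the test point to the training set is familiar from transductive prediction \citep{haussler}. To our knowledge, the self-updating policy and the transfer principle are new.

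\section{Constrained Markov Decision Processes}

We use the model of \citet{zeng}. The state space $\Scal$ and action space $\Acal$ are finite, and $\Xcal=\Scal\times\Acal$. The kernel $\Pcal$ is unknown. The discount factor $\gamma\in(0,1)$, the initial distribution $\rho$, the functions $r_0,\dots,r_N:\Xcal\to[0,1]$ and the thresholds $b_1,\dots,b_N\in[0,H]$ are known.

A policy may be randomized and may depend on the history. For a function $r:\Xcal\to[0,1]$, define
\[
V_r^\pi(\rho)=\E_\pi\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,s_0\sim\rho\Big],
\qquad J_r^\pi(\rho)=(1-\gamma)V_r^\pi(\rho)\in[0,1].
\]
We write $V_i^\pi,J_i^\pi$ when $r=r_i$. The problem is
\begin{equation}\label{eq:cmdp}
\max_\pi\ V_0^\pi(\rho)\quad\text{subject to}\quad V_i^\pi(\rho)\ge b_i,\quad i=1,\dots,N.
\end{equation}
We assume throughout that it is feasible.

The occupancy measure $d(s,a)=(1-\gamma)\sum_t\gamma^t\PP_\pi(s_t=s,a_t=a)$ of a policy satisfies $J_r^\pi(\rho)=\ip{d}{r}$ and the flow equations
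\begin{equation}\label{eq:flow}
d(s)\triangleq\sum_a d(s,a)=(1-\gamma)\rho(s)+\gamma\sum_{x\in\Xcal}d(x)\Pcal(s\mid x),\qquad s\in\Scal.
\end{equation}
Conversely, every nonnegative solution of \eqref{eq:flow} is the occupancy measure of the stationary policy $d(s,a)/d(s)$ \citep[Chapter 3]{altman}. Hence \eqref{eq:cmdp} has a stationary solution $\pi^\star$. We call $\pi$ a \emph{$\delta$-solution} if
\[
V_0^\pi(\rho)\ge V_0^{\pi^\star}(\rho)-\delta
\quad\text{and}\quad
V_i^\pi(\rho)\ge b_i-\delta\ \text{ for } i=1,\dots,N.
\]
Among our upper bounds, only Corollary~\ref{cor:zero} uses the next assumption.

\begin{assump}[Slater's Condition]\label{as:slater}
For some $\xi>0$, there is a policy $\pi$ with $V_i^\pi(\rho)\ge b_i+\xi$ for $i=1,\dots,N$.
\end{assump}

\section{Self-Updating Planning Algorithm}\label{sec:alg}

The algorithm has two parameters, an integer $n$ and a tolerance $\varepsilon\in(0,1]$. Let $\tilde\rho(s)=(1-\varepsilon)\rho(s)+\varepsilon/|\Scal|$. The elements of $\Ccal=\Xcal\times\{1,\dots,n\}$ are called \emph{slots}. A \emph{table} $T\in\Scal^{\Ccal}$ assigns a next state to each slot. It defines the empirical kernel
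\[
\Pcal_T(s\mid x)=\frac1n\sum_{j=1}^n\1\{T_{x,j}=s\}.
\]
A \emph{planner} is any map $T\mapsto d_T$ such that $d_T\ge0$ solves \eqref{eq:flow} with $(\Pcal_T,\tilde\rho)$ in place of $(\Pcal,\rho)$. For the CMDP we use the planner that solves, over these flows, the linear program
\begin{equation}\label{eq:lp}
\max_d\ \ip{d}{r_0}\quad\text{subject to}\quad\ip{d}{r_i}\ge(1-\gamma)b_i-2\varepsilon,\quad i=1,\dots,N.
\end{equation}
Ties are broken by a fixed rule. If \eqref{eq:lp} is infeasible, the planner returns the flow of the uniform policy.

The output policy carries a \emph{memory} $Z=(Z_c^0,Z_c^1)_{c\in\Ccal}$ with two next states in each slot. A \emph{selector} $\beta\in\{0,1\}^{\Ccal}$ extracts from it the table $Z[\beta]=(Z_c^{\beta_c})_{c\in\Ccal}$.

\begin{algorithm}[ht]
\textbf{Data collection:} Follow one trajectory for $K$ steps with uniformly random actions. For each $x\in\Xcal$, place the first $3n$ observed successors of $x$ in the slots $(x,1),\dots,(x,n)$, three to a slot. If some pair has fewer than $3n$ successors, return any policy.

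\medskip
\textbf{Output:} the following policy $\Pi$.

Independently in each slot $c$, order the three entries uniformly at random and keep the first two as $Z_c^0,Z_c^1$.

\For{$t=0,1,2,\dots$}{
1) In state $s_t$, draw $(\beta,a_t)$ with probability proportional to $d_{Z[\beta]}(s_t,a_t)$.

2) Take action $a_t$ and observe $s_{t+1}$.

3) Draw $j$ uniformly from $\{1,\dots,n\}$, let $c=((s_t,a_t),j)$, and set $Z_c^{\beta_c}\leftarrow s_{t+1}$.
}
\caption{Self-Updating Planning}
\label{alg}
\end{algorithm}

Step 1 can be carried out exactly by rejection sampling. Draw $\beta$ uniformly, draw a pair from $d_{Z[\beta]}$, and accept if its state is $s_t$. Every flow gives $s_t$ mass at least $(1-\gamma)\varepsilon/|\Scal|$, so a step solves at most $H|\Scal|/\varepsilon$ linear programs in expectation.

The values $V_i^\Pi(\rho)$ refer to a new run of $\Pi$ from $s_0\sim\rho$, with the collected data held fixed. They count every step of that run from $t=0$.

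\section{Main Results}

Section~\ref{sec:rates} states the upper and lower bounds. Section~\ref{sec:sketch} explains the obstacle to a logarithmic dependence on $N$ and gives three intermediate results. Section~\ref{sec:proof} derives the upper bounds from them.

\subsection{Finite-Time Complexity}\label{sec:rates}

We adopt the ergodicity assumption of \citet{zeng}. The upper bounds use it only for the uniform policy.

\begin{assump}\label{as:mix}
Under every stationary policy $\pi$, the state chain $P^\pi$ has a unique stationary distribution $\mu_\pi$, and $\umu\triangleq\min_{\pi,s}\mu_\pi(s)>0$. Moreover, $\max_{\pi,s}d_{\rm TV}\big((P^\pi)^k(\cdot\mid s),\mu_\pi\big)$ decays geometrically in $k$.
\end{assump}

Let $\tau-1$ be the first $k$ at which this maximum is at most $\umu/2$. Given an accuracy $\delta\in(0,H]$ and a failure probability $p\in(0,1)$, set
\begin{equation}\label{eq:param}
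\varepsilon=\frac{\delta}{6H},\qquad
L=\log\frac{10(N+1)|\Xcal|}{\varepsilon p},\qquad
n=\Big\lceil\frac{216HL}{\varepsilon^2}\Big\rceil.
\end{equation}

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:mix} hold, and run Algorithm~\ref{alg} with the planner \eqref{eq:lp}, the parameters \eqref{eq:param} and
\[
K=\Big\lceil\frac{4|\Acal|}{\umu}(3n+2\tau L)\Big\rceil
=\Ocal\left(\frac{|\Acal|L}{\umu}\Big[\frac1{(1-\gamma)^3\delta^2}+\tau\Big]\right).
\]
With probability at least $1-p$, the policy $\Pi$ is a $\delta$-solution.
\end{thm}

Here and below, $\Ocal$ hides only universal constants.

\begin{thm}\label{thm:stationary}
Let Assumption~\ref{as:mix} hold and let $M=\lceil L(64/\varepsilon^2+220H^2|\Xcal|/\varepsilon)\rceil$. From a trajectory with uniformly random actions and length
\[
K=\Ocal\left(\frac{|\Acal|L}{\umu}\Big[\Big(\frac1{(1-\gamma)^3\delta^2}+\frac{|\Scal||\Acal|}{(1-\gamma)^4\delta}\Big)\log M+\tau\Big]\right),
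\]
one can compute a stationary policy that is a $\delta$-solution with probability at least $1-p$.
\end{thm}

\citet{zeng} measure the sum of the violations. Under Slater's condition we can make this sum zero.

\begin{cor}\label{cor:zero}
Suppose that Assumption~\ref{as:slater} also holds, and let $\delta'=\xi(1-\gamma)\delta/2$. Apply Theorem~\ref{thm:main} or \ref{thm:stationary} with accuracy $\delta'$ and thresholds $b_i+\delta'$. With probability at least $1-p$, the output satisfies all the original constraints and has optimality gap at most $\delta$. For Theorem~\ref{thm:main}, the leading term of $K$ becomes $\Ocal\big(|\Acal|L/(\umu(1-\gamma)^5\xi^2\delta^2)\big)$.
\end{cor}

The factor $H^5/(\xi\delta)^2$ is the optimal cost per pair of exact feasibility for one constraint and a simulator \citep{vaswani}. We now turn to the lower bound.

\begin{thm}\label{thm:lower}
There is a universal $c_0>0$ with the following property. Let $N\ge2$, $|\Scal|\ge4$, $|\Acal|\ge2$, $\gamma\ge1/2$, $0<\mu\le c_0/|\Scal|$ and $0<\delta\le c_0H$. Then there is a finite family of CMDPs of these sizes that satisfy Assumption~\ref{as:slater} with $\xi=H/10$ and Assumption~\ref{as:mix} with $\umu=\mu$ and $\tau=\Ocal(H\log(1/\mu))$, such that the following holds. Suppose that an algorithm follows one trajectory for $K$ steps from $s_0\sim\rho$ and, on every member of the family, returns a $\delta$-solution with probability at least $3/4$. Then
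\[
K\ge c_0\,\frac{|\Acal|+\min\{\log N,|\Scal|\}}{\mu(1-\gamma)^3\delta^2}.
\]
If the actions along the trajectory are uniformly random, then
\[
K\ge c_0\,\frac{|\Acal|\,\min\{\log N,|\Scal|\}}{\mu(1-\gamma)^3\delta^2}.
\]
\end{thm}

Fix $p=1/4$. For uniformly random actions and $N\le e^{|\Scal|}$, the leading term of Theorem~\ref{thm:main} is therefore optimal up to a factor $\log(|\Xcal|/\varepsilon)$. If also $N\ge|\Xcal|/\varepsilon$, it is optimal up to a universal constant. Among algorithms that choose their own actions, which include all online actor-critic methods, it is optimal up to the factor $L$.

\subsection{Technical Challenges \& Solution Sketch}\label{sec:sketch}

\noindent\textbf{Technical Challenges.} The sample size $n$ may be far smaller than $|\Scal|$. In that case a new transition will often lead to a successor that is absent from the table. The solution of \eqref{eq:lp} can treat the recorded successors quite differently from the others, since it has $N$ multipliers with which to tell them apart. Its in-sample values then need not predict its true values.

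We make no attempt to prevent this. Step 3 of Algorithm~\ref{alg} records each new successor before the next decision, so the planner treats it like any other sample. What remains to be controlled is much smaller. For each pair $x$, it is the effect of one sample from $x$ on the single number $d(x)$. After averaging over selectors, the sum of all these effects is bounded by the entropy of a distribution on $\Xcal$.

\medskip
\noindent\textbf{Transfer of In-Sample Performance:} In the next two propositions all samples are independent, and those in a slot $(x,j)$ have law $\Pcal(\cdot\mid x)$. Let $\bar d$ be the average of $d_{Z[\beta]}$ over the initial memory $Z$ and a uniform selector $\beta$, with the data held fixed.

\begin{prop}\label{prop:transfer}
For every planner, every fixed $r:\Xcal\to[0,1]$ and every $\varepsilon\in(0,1]$,
\[
\PP\big(J_r^\Pi(\tilde\rho)\le\ip{\bar d}{r}-\varepsilon\big)\le|\Xcal|\exp\Big(-\frac{n\varepsilon^2}{216H}\Big).
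\]
\end{prop}

Replacing $r$ by $1-r$ gives the same bound for the other tail. The proof regards $(Z,s)$ as the state of a larger MDP in which $\Pi$ is stationary. The in-sample flows, weighted by the law of $Z$, nearly solve the flow equations of that MDP. They still do so after conditioning on any event that is not exponentially unlikely.

\medskip
\noindent\textbf{Feasibility of the Empirical Program:} The optimal policy does not depend on the data, so a bound for fixed policies shows that it is feasible for \eqref{eq:lp}. Bounds of this type are known \citep{azar,vaswani}, and we include a short proof.

\begin{prop}\label{prop:fixed}
Fix a stationary policy $\pi$ and $r:\Xcal\to[0,1]$. Let $T$ be a table of independent samples, and let $d_T^\pi$ be the occupancy measure of $\pi$ under $(\Pcal_T,\tilde\rho)$. With the parameters \eqref{eq:param},
\[
\PP\big(|\ip{d_T^\pi}{r}-J_r^\pi(\tilde\rho)|>\varepsilon\big)\le4|\Xcal|e^{-L}.
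\]
\end{prop}

\noindent\textbf{Conversion to a Stationary Policy:} Take $M\ge2$ independent runs of a policy $\Pi$ from $\rho$, each of length $\ell=\lceil H\log M\rceil$. Let $\hat d(x)$ be the average over the runs of $(1-\gamma)\sum_{t<\ell}\gamma^t\1\{(s_t,a_t)=x\}$. Define $\hat\pi(a\mid s)=\hat d(s,a)/\hat d(s)$, with any choice where $\hat d(s)=0$.

\begin{prop}\label{prop:convert}
For every fixed policy $\Pi$, with probability at least $1-2(|\Xcal|+N+1)e^{-L}$,
\[
\max_{0\le i\le N}\big|J_i^{\hat\pi}(\rho)-J_i^\Pi(\rho)\big|\le4\sqrt{\frac LM}+\frac{110H^2|\Xcal|L}{M}.
\]
\end{prop}

The three propositions and Theorem~\ref{thm:lower} are proved in the appendix.

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:stationary} and Corollary \ref{cor:zero}}\label{sec:proof}

We first record how quickly the trajectory covers $\Xcal$.

\begin{lem}\label{lem:cover}
Let Assumption~\ref{as:mix} hold and let $K\ge4|\Acal|(n'+2\tau L)/\umu$. With probability at least $1-|\Xcal|e^{-L}$, a trajectory of $K$ steps with uniformly random actions visits every pair at least $n'$ times.
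\end{lem}

We may generate the trajectory as follows. For each $x$, draw in advance an infinite independent sequence from $\Pcal(\cdot\mid x)$, and use its $j$-th term at the $j$-th visit to $x$. We analyze the policy built from the first $3n$ terms of these sequences. By Lemma~\ref{lem:cover}, it is the output of Algorithm~\ref{alg} except with probability $|\Xcal|e^{-L}$.

Let $\bar b_0=J_0^{\pi^\star}(\rho)$, and let $\bar b_i=(1-\gamma)b_i$ for $i\ge1$. All these numbers lie in $[0,1]$. For every policy $\pi$,
\begin{equation}\label{eq:rho}
|J_i^\pi(\tilde\rho)-J_i^\pi(\rho)|\le\varepsilon.
\end{equation}
Call a table $T$ \emph{good} if $|\ip{d_T^{\pi^\star}}{r_i}-J_i^{\pi^\star}(\tilde\rho)|\le\varepsilon$ for $i=0,\dots,N$. For a good table, \eqref{eq:rho} shows that $d_T^{\pi^\star}$ is feasible for \eqref{eq:lp} and has objective at least $\bar b_0-2\varepsilon$. Therefore
\[
\ip{d_T}{r_i}\ge\bar b_i-2\varepsilon,\qquad i=0,\dots,N.
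\]
For the initial memory $Z$ and a uniform $\beta$, the table $Z[\beta]$ consists of independent samples. By Proposition~\ref{prop:fixed}, it fails to be good with probability at most $4(N+1)|\Xcal|e^{-L}$. By Markov's inequality, the conditional probability of this failure given the data is at most $\varepsilon$, except on an event of probability $4(N+1)|\Xcal|e^{-L}/\varepsilon$. Outside that event,
\[
\ip{\bar d}{r_i}\ge\bar b_i-3\varepsilon,\qquad i=0,\dots,N.
\]
Now apply Proposition~\ref{prop:transfer} to $r_0,\dots,r_N$ and use \eqref{eq:rho} again. Outside a further event of probability $(N+1)|\Xcal|e^{-L}$,
\begin{equation}\label{eq:five}
J_i^\Pi(\rho)\ge\bar b_i-5\varepsilon,\qquad i=0,\dots,N.
\end{equation}
The three failure probabilities sum to at most $6(N+1)|\Xcal|e^{-L}/\varepsilon=0.6p$. Since $5H\varepsilon\le\delta$, this proves Theorem~\ref{thm:main}.

For Theorem~\ref{thm:stationary}, use Lemma~\ref{lem:cover} with $n'=3n+M\ell$. The additional $M\ell$ successors of each pair are independent of $\Pi$. Using each of them at most once, we can simulate $M$ independent runs of $\Pi$ of length $\ell$. Proposition~\ref{prop:convert} and the choice of $M$ give $|J_i^{\hat\pi}(\rho)-J_i^\Pi(\rho)|\le\varepsilon$ for all $i$, except with probability $0.4p$. By \eqref{eq:five} and $6H\varepsilon=\delta$, the policy $\hat\pi$ is a $\delta$-solution.

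For Corollary~\ref{cor:zero}, mix the occupancy measure of $\pi^\star$ with that of the Slater policy, giving the latter weight $\delta'/\xi=\delta/(2H)$. The mixture meets the thresholds $b_i+\delta'$ and loses at most $\delta/2$ in value. Since $\xi\le H$, we have $\delta'\le\delta/2$. A $\delta'$-solution of the tightened problem is thus feasible for \eqref{eq:cmdp} and has gap at most $\delta$. \qed

\section{An Illustrative Example}

A small example shows what the memory update does. From the initial state, the chain moves to one of $m\gg n$ absorbing states, chosen uniformly. Each absorbing state has one action with reward $1$ and one with reward $0$. For simplicity take $\tilde\rho=\rho$, with a single action available at the start. Consider the planner that chooses the rewarding action at the successors recorded in its table and the other action elsewhere.

This planner is optimal in every empirical model, with normalized in-sample value $\gamma$. Its stationary policy has true value at most $\gamma n/m$, and so does any mixture of such policies over subsamples. The policy $\Pi$ instead records the absorbing state that it reaches. Step 1 then selects only tables that contain this state, because the other tables give it zero mass. Hence $\Pi$ always takes the rewarding action, and its true value is exactly $\gamma$.

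\section{Conclusion \& Future Work}

On a single ergodic trajectory, $N$ constraints cost at most a logarithmic factor over the unconstrained rate, and for uniformly random actions the factor $\log N$ is necessary. Three questions remain open. We do not know whether the lower-order term of Theorem~\ref{thm:stationary} is needed for stationary policies. For agents that choose their actions, our bounds leave a gap between $|\Acal|+\log N$ and $|\Acal|\log N$. Finally, our method stores its data and plans repeatedly, and it would be valuable to attain the same rate with an incremental actor-critic update.

\appendix

\section{Proof of Main Results}

For a function $f$ of the state, $(\Pcal f)(x)$ is its mean under $\Pcal(\cdot\mid x)$. For a measure $m$ on pairs, $\ip mf=\sum_{s,a}m(s,a)f(s)$. We use the standard inequalities \citep[Section 2.4]{tsybakov}
\begin{equation}\label{eq:div}
\sum_z\big(\sqrt{P(z)}-\sqrt{P'(z)}\big)^2\le\KL(P\|P'),\qquad 2d_{\rm TV}(P,P')^2\le\KL(P\|P').
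\end{equation}
We also use Bernstein's inequality in the following form. Let $k$ i.i.d.\ variables have variance $v$ and lie within $B$ of their mean. Then their average is within $\sqrt{2vL/k}+BL/k$ of the mean with probability at least $1-2e^{-L}$.

\subsection{Proof of Proposition \ref{prop:transfer}}

We need three lemmas. The first shows that an approximate solution of the flow equations gives approximately correct values.

\begin{lem}\label{lem:flow}
Consider any finite MDP with kernel $P$, reward $r$ in $[0,1]$ and initial distribution $\nu$. Let $\pi$ be a stationary policy with value function $V$. Let $m$ be a probability distribution on pairs of the form $m(s,a)=m(s)\pi(a\mid s)$. Define
\[
F(f)=\ip mf-(1-\gamma)\ip\nu f-\gamma\ip m{Pf},\qquad
\sigma(f)^2=\sum_xm(x)\Var_{P(\cdot\mid x)}(f).
\]
Suppose that for some $\Delta\ge0$,
\begin{equation}\label{eq:defect}
|F(f)|\le\gamma\big(2\sigma(f)\sqrt\Delta+\|f\|_\infty\Delta\big)\qquad\text{for }f\in\{V,V^2\}.
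\end{equation}
Then $\sqrt\gamma\,\sigma(V)\le\sqrt{2H}+5H\sqrt\Delta$. If moreover $\Delta\le\varepsilon^2/(36H)$ with $\varepsilon\in(0,1]$, then
\[
|\ip mr-(1-\gamma)\ip\nu V|<\varepsilon.
\]
\end{lem}

The second lemma controls the dependence of the planner on the selector.

\begin{lem}\label{lem:bits}
Let $\beta$ be a vector of independent fair bits, and let $\phi(\beta)\in[0,1]$ have mean $\bar\phi$. With $\phi_c^e=\E[\phi\mid\beta_c=e]$,
\[
\sum_c\Big(\sqrt{\phi_c^0}-\sqrt{\phi_c^1}\Big)^2\le4\bar\phi\log(1/\bar\phi).
\]
\end{lem}

The third lemma explains why the algorithm discards one entry of each slot. Write $(Z_c^0,Z_c^1,Z_c^2)$ for the randomly ordered entries of slot $c=(x,j)$. Under $\PP$ all entries are independent, and these three have law $\Pcal_c\triangleq\Pcal(\cdot\mid x)$. As before, $Z$ contains only the entries with superscripts $0$ and $1$. We write $Z_{-c}$ for the part of $Z$ outside slot $c$.

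\begin{lem}\label{lem:tilt}
Let $\Ecal$ be an event of positive probability that does not depend on the order of the entries within the slots. Let $h(Z)=\PP(\Ecal\mid Z)/\PP(\Ecal)$. Then $h$ is symmetric in $(Z_c^0,Z_c^1)$ for every $c$, and
\[
\sum_{c\in\Ccal}\E\big[\Var_{Z_c^1}\big(\sqrt h\big)\big]\le\log\frac1{\PP(\Ecal)},
\]
where the variance is over $Z_c^1\sim\Pcal_c$ with the other entries fixed.
\end{lem}

Let $\Ecal=\{J_r^\Pi(\tilde\rho)\le\ip{\bar d}r-\varepsilon\}$, and assume $\PP(\Ecal)>0$. Both $\Pi$ and $\bar d$ depend only on the unordered contents of the slots, so Lemma~\ref{lem:tilt} applies. Write $\QQ=\PP(\cdot\mid\Ecal)$ and $\Lambda=\log(1/\PP(\Ecal))$. Under $\QQ$, the memory $Z$ has density $h$ with respect to its law under $\PP$.

\medskip
\noindent\textbf{The enlarged MDP.} Its states are the pairs $(Z,s)$. Its actions are the triples $(a,j,e)$ with $1\le j\le n$ and $e\in\{0,1\}$, and its reward is $r(s,a)$. With $c=((s,a),j)$, a transition draws $s'\sim\Pcal_c$, replaces $Z_c^e$ by $s'$, and moves to $s'$. For a slot $c=(x,j)$ and a uniform $\beta$, define
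\[
d_Z=\E_\beta\big[d_{Z[\beta]}\big],\qquad
\omega_Z(c,e)=\frac1n\E_\beta\big[d_{Z[\beta]}(x)\1\{\beta_c=e\}\big].
\]
Note that $\sum_{j,e}\omega_Z((x,j),e)=d_Z(x)$. Steps 1--3 of Algorithm~\ref{alg} form the stationary policy that chooses $(a,j,e)$ with probability $\omega_Z(c,e)/d_Z(s)$. Let $V$ be its value function.

We apply Lemma~\ref{lem:flow} with
\[
\nu(Z,s)=\QQ(Z)\tilde\rho(s),\qquad m(Z,s,a,j,e)=\QQ(Z)\,\omega_Z(c,e).
\]
The measure $m$ has the required form. Given the unordered contents of the slots, the orderings remain uniform under $\QQ$. Consequently,
\begin{equation}\label{eq:gap}
\ip mr-(1-\gamma)\ip\nu V=\E\big[\ip{\bar d}r-J_r^\Pi(\tilde\rho)\,\big|\,\Ecal\big]\ge\varepsilon.
\end{equation}

\noindent\textbf{The flow error is a sum of covariances.} Averaging the flow equations of $d_{Z[\beta]}$ over $\beta$ gives
\[
d_Z(s)=(1-\gamma)\tilde\rho(s)+\gamma\sum_{c,e}\omega_Z(c,e)\1\{Z_c^e=s\}.
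\]
Hence, for any function $f\ge0$ of the enlarged state,
\[
\ip mf-(1-\gamma)\ip\nu f=\gamma\sum_{c,e}\E\big[h(Z)\,\omega_Z(c,e)\,f(Z,Z_c^e)\big].
\]
Fix $(c,e)$ and all entries of $Z$ except $v=Z_c^e$. Regard $g=h(Z)\omega_Z(c,e)$ and $\psi=f(Z,Z_c^e)$ as functions of $v\sim\Pcal_c$. A transition that uses $(c,e)$ overwrites $v$ by an independent copy. The next value of $f$ thus has mean $\E_v\psi$ and variance $\Var_v\psi$, whatever the old value of $v$ was. It follows that
\[
F(f)=\gamma\sum_{c,e}\E\big[\Cov_v(g,\psi)\big],\qquad
\sigma(f)^2=\sum_{c,e}\E\big[\E_v[g]\Var_v(\psi)\big].
\]
Put $\alpha=\E_v\sqrt g$. Then $\alpha^2\le\E_vg$ and $g-\alpha^2=2\alpha(\sqrt g-\alpha)+(\sqrt g-\alpha)^2$. Since $|\psi-\E_v\psi|\le\|f\|_\infty$,
\[
|\Cov_v(g,\psi)|\le2\sqrt{\E_v[g]\Var_v(\psi)}\sqrt{\Var_v(\sqrt g)}+\|f\|_\infty\Var_v(\sqrt g).
\]
By the Cauchy--Schwarz inequality, \eqref{eq:defect} holds with $\Delta=\sum_{c,e}\E[\Var_v(\sqrt g)]$.

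\medskip
\noindent\textbf{Bounding $\Delta$.} Fix $c=(x,j)$ and $Z_{-c}$. Write $h(u,v)$ for the value of $h$ when slot $c$ holds $u$ and $v$. Let $G(v)\in[0,1]$ be the average of $d_T(x)$ over the tables $T$ that have $T_c=v$ and whose other entries are selected uniformly from $Z_{-c}$. Then $\omega_Z(c,e)=G(Z_c^e)/(2n)$. With $u,v,z$ independent of law $\Pcal_c$, the symmetry of $h$ gives
\[
\Delta=\frac1{2n}\sum_c\E\Big[\Big(\sqrt{h(u,v)G(v)}-\sqrt{h(u,z)G(z)}\Big)^2\Big].
\]
Because $h(z,v)=h(v,z)$, the difference inside the square equals
\begin{align*}
&\big(\sqrt{h(u,v)}-\sqrt{h(z,v)}\big)\sqrt{G(v)}
+\sqrt{h(z,v)}\big(\sqrt{G(v)}-\sqrt{G(z)}\big)\\
&\qquad+\big(\sqrt{h(v,z)}-\sqrt{h(u,z)}\big)\sqrt{G(z)}.
\end{align*}
By Lemma~\ref{lem:tilt} and $G\le1$, the mean squares of the first term sum over $c$ to at most $2\Lambda$. The same holds for the third term.

In the second term, regard $(z,v)$ as the contents of slot $c$. The factor $h$ then changes the law of $Z$ to $\QQ$. Apply Lemma~\ref{lem:bits} to $\phi(\beta)=d_{Z[\beta]}(x)$, for each $Z$ and $x$. The mean squares of the second term sum to at most
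\[
\E_\QQ\Big[\sum_x4d_Z(x)\log\frac1{d_Z(x)}\Big]\le4\log|\Xcal|.
\]
Altogether,
\[
\Delta\le\frac3{2n}\big(4\Lambda+4\log|\Xcal|\big)=\frac{6(\Lambda+\log|\Xcal|)}n.
\]
On the other hand, \eqref{eq:gap} and Lemma~\ref{lem:flow} force $\Delta>\varepsilon^2/(36H)$. Hence $\Lambda>n\varepsilon^2/(216H)-\log|\Xcal|$, which is the claim. \qed

\subsection{Proof of Proposition \ref{prop:fixed}}

Apply Lemma~\ref{lem:flow} to the original MDP with $\nu=\tilde\rho$ and $m=d_T^\pi$. The empirical flow equations give $F(f)=\gamma\ip m{(\Pcal_T-\Pcal)f}$. The true value function $V$ of $\pi$ does not depend on $T$. By Bernstein's inequality, with probability at least $1-4|\Xcal|e^{-L}$,
\[
|(\Pcal_T-\Pcal)f|(x)\le\sqrt{2\Var_{\Pcal(\cdot\mid x)}(f)L/n}+\|f\|_\infty L/n
\]
for all $x\in\Xcal$ and $f\in\{V,V^2\}$. Averaging over $m$ and using Jensen's inequality gives \eqref{eq:defect} with $\Delta=L/n\le\varepsilon^2/(36H)$. \qed

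\subsection{Proof of Proposition \ref{prop:convert}}

Let $d$ be the occupancy measure of $\Pi$, and let $\pi$ be a stationary policy with the same occupancy measure. Put $\kappa=L/M$, so that $\gamma^\ell\le1/M\le\kappa$. The untruncated discounted frequency of $x$ in one run lies in $[0,1]$ and has mean $d(x)$. Bernstein's inequality and the bound on $\gamma^\ell$ give, with probability at least $1-2|\Xcal|e^{-L}$,
\begin{equation}\label{eq:counts}
|\hat d(x)-d(x)|\le2\sqrt{\kappa d(x)}+2\kappa\qquad\text{for all }x.
\end{equation}
We work on this event. Define
\begin{align*}
D(s)&=\sum_a|\hat d(s,a)-d(s,a)|\le2\sqrt{|\Acal|\kappa d(s)}+2|\Acal|\kappa,\\
\eta(s)&=\|\hat\pi(\cdot\mid s)-\pi(\cdot\mid s)\|_1\le2,\\
w(s,a)&=d(s)\big(\hat\pi(a\mid s)-\pi(a\mid s)\big)
=\hat d(s,a)-d(s,a)+\big(d(s)-\hat d(s)\big)\hat\pi(a\mid s).
\end{align*}
The last line gives $d(s)\eta(s)\le2D(s)$. Treating the cases $d(s)\le|\Acal|\kappa$ and $d(s)>|\Acal|\kappa$ separately, we obtain the first of the following bounds, and it implies the second:
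\begin{equation}\label{eq:eta}
d(s)\eta(s)^2\le64|\Acal|\kappa,\qquad D(s)\eta(s)\le20|\Acal|\kappa.
\end{equation}

Fix $r=r_i$. Let $V,Q,A$ be the true value, action-value and advantage functions of $\pi$. Let $\hat V,\hat Q$ be the true value and action-value functions of $\hat\pi$, and put $U=\hat Q-Q$. The performance difference identity \citep{kakade} reads $J_r^{\hat\pi}(\rho)-J_r^\pi(\rho)=\ip w{\hat Q}$. Since $\sum_aw(s,a)=0$ and $\ip dA=0$,
\begin{equation}\label{eq:three}
J_r^{\hat\pi}(\rho)-J_r^\Pi(\rho)=\ip{\hat d}A+\sum_s\big(d(s)-\hat d(s)\big)\sum_a\hat\pi(a\mid s)A(s,a)+\ip wU.
\end{equation}

\noindent\textbf{First term.} For an untruncated run with $x_t=(s_t,a_t)$, let $Y=(1-\gamma)\sum_t\gamma^tA(x_t)$. Then $\E Y=0$, $|Y|\le H$, and
\[
HY=\Big(\sum_t\gamma^tr(x_t)-V(s_0)\Big)+\sum_t\gamma^{t+1}\big(\Pcal V(x_t)-V(s_{t+1})\big).
\]
The first part lies in $[-H,H]$. The second is a sum of martingale differences, with second moment at most $\gamma^2H\sum_xd(x)\Var_{\Pcal(\cdot\mid x)}(V)$. This is at most $2H^2$ by Lemma~\ref{lem:flow} with $m=d$ and $\Delta=0$. Thus $\E Y^2\le(1+\sqrt2)^2\le6$. Bernstein's inequality and the truncation bound give $|\ip{\hat d}A|\le4\sqrt\kappa+2H\kappa$, except with probability $2e^{-L}$.

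\medskip
\noindent\textbf{Second term.} Its absolute value is at most $H\sum_sD(s)\eta(s)\le20H|\Xcal|\kappa$.

\medskip
\noindent\textbf{Third term.} Let $\|\cdot\|_d$ be the $L^2(d)$ norm. We have $U=\gamma\Pcal(\hat V-V)$, so Jensen's inequality and \eqref{eq:flow} give $\|U\|_d\le\sqrt\gamma\,\|\hat V-V\|_d$. Moreover,
\[
\hat V(s)-V(s)=\sum_a\pi(a\mid s)U(s,a)+\sum_a\big(\hat\pi(a\mid s)-\pi(a\mid s)\big)\hat Q(s,a),
\]
so $\|\hat V-V\|_d\le\|U\|_d+H\|\eta\|_d$. With $1/(1-\sqrt\gamma)\le2H$ and \eqref{eq:eta}, this yields $\|U\|_d\le16H^2\sqrt{|\Xcal|\kappa}$. Next,
\[
|w(s,a)|\le|\hat d(s,a)-d(s,a)|+D(s)\pi(a\mid s)+D(s)|\hat\pi(a\mid s)-\pi(a\mid s)|.
\]
Multiply by $|U(s,a)|\le H$ and sum. By \eqref{eq:counts} and the Cauchy--Schwarz inequality, each of the first two sums is at most $2\sqrt{|\Xcal|\kappa}\,\|U\|_d+2H|\Xcal|\kappa$. The last sum is at most $20H|\Xcal|\kappa$. Hence $|\ip wU|\le88H^2|\Xcal|\kappa$.

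Adding the three bounds in \eqref{eq:three} and taking a union bound over $i$ proves the proposition. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use Assouad's method \citep{tsybakov}. Put
\[
q=1-\gamma,\qquad\bar\delta=q\delta,\qquad\eta=1000\bar\delta,\qquad
\mu'=\frac{\mu}{1-|\Scal|\mu},\qquad\zeta=|\Scal|\mu'.
\]
For small enough $c_0$, we have $\eta\le0.05$, $\zeta\le10^{-4}$ and $\mu'\le2\mu$.

\medskip
\noindent\textbf{The chain.} The states are a hub, a sink, $2m$ leaves $(k,\pm)$ with $1\le k\le m$, and $|\Scal|-2m-2$ extra states. The distribution $\rho$ is concentrated on the hub. From the sink, the chain moves to each other state with probability $q\mu'$, and otherwise stays. Every other state is left with probability $q$ at each step, under every action. Leaves and extra states exit to the sink. The hub exits to a leaf or to the sink, as specified below.

Suppose that, under a stationary policy, an exit from the hub goes to a leaf with probability $\alpha$. Let $z$ be the stationary mass of the sink. By the balance equations, the hub has mass $\mu'z$, no state has less, and $z(1+(|\Scal|-1+\alpha)\mu')=1$. The value $\alpha=1$ is attainable in all our instances, so $\umu=\mu'/(1+|\Scal|\mu')=\mu$.

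From any state, the sink is reached in expected time at most $2H$. After $\lceil4H\rceil$ steps the chain is therefore at the sink with probability at least $1/2-5\zeta$. By Doeblin's coupling, Assumption~\ref{as:mix} holds with $\tau=\Ocal(H\log(1/\mu))$.

Each stay at the hub has mean length $H$. Under any algorithm, it follows that
\begin{equation}\label{eq:visits}
\E[\text{number of visits to the hub in $K$ steps}]\le H(1+Kq\mu')\le H+2K\mu.
\end{equation}
Let $t_*$ be an independent time with $\PP(t_*=t)=(1-\gamma)\gamma^t$. The occupancy measure of a policy is the law of $(s_{t_*},a_{t_*})$, and $\E t_*\le H$.

\medskip
\noindent\textbf{First family.} Let $m=\min\{\lfloor\log_2N\rfloor,\lfloor|\Scal|/2\rfloor-1\}\ge1$. The instances are indexed by $\theta\in\{\pm1\}^m$. Under action $1$, the hub moves to $(k,\pm)$ with probability $q(1\pm\theta_k\eta)/(2m)$. Under the other actions it exits to the sink.

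Let $y_k^\pm$ be the occupancy of the pair $((k,\pm),1)$, and let $g=\gamma/(1+\gamma)^2\in[2/9,1/4]$. In normalized units, the problem is
\begin{equation}\label{eq:hard}
\max\ \sum_k(y_k^++y_k^-)\quad\text{subject to}\quad\sum_ky_k^{\sigma_k}\le0.475g\quad\text{for all }\sigma\in\{\pm\}^m.
\end{equation}
This has the form \eqref{eq:cmdp}, with each utility equal to one minus an indicator. We repeat constraints to obtain exactly $N$ of them. A policy that never uses action $1$ has normalized slack $0.475g>0.1$, so Assumption~\ref{as:slater} holds.

Split $y_k^\pm$ into an \emph{early} part, in which the sink has not been visited by time $t_*$, and a \emph{late} part. The following facts hold for every policy.
\begin{itemize}
\item The early part equals $(1\pm\theta_k\eta)w_k^\pm$, where $w_k^\pm\ge0$ depends on the policy but not on $\theta$. Indeed, an early path contains exactly one transition that depends on $\theta$.
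\item The two early parts of index $k$ sum to at most $g/m$. Indeed, the first stay at the hub ends by time $t_*$ with probability $\gamma/(1+\gamma)$, and the next stay at a leaf then contains $t_*$ with probability $1/(1+\gamma)$.
\item The two late parts of index $k$ sum to at most $\zeta/m$. Indeed, the chain has left the sink by time $t_*$ with probability at most $\zeta$, and each entry into a leaf has a uniform index $k$, independent of the past.
\end{itemize}
If the hub always uses action $1$, every leaf has occupancy at least $0.95g/(2m)$. Suitable action probabilities at the leaves then give $y_k^\pm=0.95g/(2m)$ for all $k$. The optimal value of \eqref{eq:hard} is thus at least $0.95g$.

\medskip
\noindent\textbf{A solution balances most indices.} A $\delta$-solution satisfies
\[
\sum_k(y_k^++y_k^-)\ge0.95g-\bar\delta,\qquad\sum_k\max\{y_k^+,y_k^-\}\le0.475g+\bar\delta,
\]
and hence $\sum_k|y_k^+-y_k^-|\le3\bar\delta$. Say that a policy \emph{balances} $k$ under $\theta$ if
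\[
y_k^++y_k^-\ge\frac g{2m}\qquad\text{and}\qquad|y_k^+-y_k^-|\le\frac{60\bar\delta}m.
\]
For a $\delta$-solution, the second condition fails for at most $0.05m$ indices. If the first fails for $\varphi m$ indices, then $0.95g-\bar\delta\le g+\zeta-\varphi g/2$, so $\varphi\le0.15$. A $\delta$-solution therefore balances at least $0.8m$ indices.

\medskip
\noindent\textbf{No policy balances an index under both signs.} Let $\theta'$ differ from $\theta$ only in coordinate $k$. The two kernels differ only at the hub under action $1$, where their divergence is
\[
\frac{q\eta}m\log\frac{1+\eta}{1-\eta}\le\frac{3q\eta^2}m.
\]
For any fixed policy, the laws of the run up to time $t_*$ thus have divergence at most $3\eta^2/m$. By \eqref{eq:div} and data processing, the square root of the probability of any event changes by at most $\eta\sqrt{3/m}$. Each late part of index $k$ therefore changes by at most $2\sqrt{\zeta/m}\cdot\eta\sqrt{3/m}\le0.035\eta/m$.

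Suppose that the policy balances $k$ under $\theta$. Then
\[
w_k^++w_k^-\ge\frac{g/2-\zeta}{(1+\eta)m}\ge\frac{0.1}m.
\]
The early part of $y_k^+-y_k^-$ changes by $2\eta(w_k^++w_k^-)\ge0.2\eta/m$ in absolute value. In total, $y_k^+-y_k^-$ changes by at least $0.13\eta/m=130\bar\delta/m$. The policy cannot also balance $k$ under $\theta'$.

\medskip
\noindent\textbf{The bound in terms of $m$.} For uniformly random $\theta$ and $k$, the output balances $k$ with probability at least $0.75\cdot0.8=0.6$. By the previous step, this probability is at most $(1+\upsilon)/2$. Here $\upsilon$ is the largest total variation distance between the laws of the algorithm's transcript under two neighboring instances. So $\upsilon\ge0.2$, and by \eqref{eq:div} two such laws have divergence at least $0.08$.

Let $\chi=1/|\Acal|$ for uniformly random actions, and $\chi=1$ otherwise. The chain rule and \eqref{eq:visits} give
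\[
\chi(H+2K\mu)\frac{3q\eta^2}m\ge0.08.
\]
Since $\eta\le0.05$, it follows that
\begin{equation}\label{eq:first}
K\ge\frac{mH}{100\chi\mu\eta^2}=\frac{mH^3}{10^8\chi\mu\delta^2}.
\end{equation}
As $m$ is of order $\min\{\log N,|\Scal|\}$, this proves the second claim. It also proves the first claim when $|\Acal|<12$.

\medskip
\noindent\textbf{Second family.} Let $|\Acal|\ge12$. Use the same chain with $m=1$, and make the constraints trivial by taking $r_i\equiv1$ and $b_i=0$. The reward is $1$ at the leaf $(1,+)$ and $0$ elsewhere. In the reference instance, every action moves the hub to each leaf with probability $q/2$. In instance $a$, action $a$ instead moves it to $(1,\pm)$ with probability $q(1\pm\eta)/2$.

The optimal values of the two leaves differ by $1/(1-\gamma^2)$. In instance $a$, every other action at the hub thus has optimal advantage $-\gamma\eta/(2+2\gamma)\le-\eta/6$. The hub has occupancy at least $1/2$ under every policy. A $\delta$-solution must therefore give the pair $(\text{hub},a)$ occupancy at least $1/2-6\bar\delta/\eta=0.494$.

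Run the algorithm, and then run its output from $\rho$ until time $t_*$. Let $B_a$ be the event that the final pair is $(\text{hub},a)$, and let $n_a$ be the number of transitions observed from this pair in both phases. In instance $a$, the event $B_a$ has probability at least $0.75\cdot0.494>0.37$. In the reference instance, $\sum_a\PP(B_a)\le1$, and $\sum_a\E n_a\le2H+2K\mu$ by \eqref{eq:visits}. Some action $a$ therefore has
\[
\PP(B_a)\le\frac2{|\Acal|}<0.17\qquad\text{and}\qquad\E n_a\le\frac{4(H+K\mu)}{|\Acal|}.
\]
The two experiments have total variation distance at least $0.2$. Each transition from $(\text{hub},a)$ contributes $-\frac q2\log(1-\eta^2)\le q\eta^2$ to their divergence. Hence $4(H+K\mu)q\eta^2/|\Acal|\ge0.08$, which gives $K\ge|\Acal|H/(100\mu\eta^2)$. Together with \eqref{eq:first}, this proves the first claim for the union of the two families. \qed

\section{Proof of Technical Lemmas}

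\subsection{Proof of Lemma \ref{lem:cover}}

Fix $x$, and let $q=\umu/(2|\Acal|)$ and $R=\lfloor K/\tau\rfloor-1$. Given the history through $(s_k,a_k)$, the pair at time $k+\tau$ equals $x$ with probability at least $q$. For $0\le j<\tau$, let $C_j$ count the visits to $x$ at the times $j+\tau,j+2\tau,\dots,j+R\tau$. Successive conditioning gives
\[
\E e^{-C_j}\le\big(1-q(1-e^{-1})\big)^R\le e^{-qR/2}.
\]
By convexity, $\E\exp(-\sum_jC_j/\tau)\le e^{-qR/2}$. Markov's inequality then gives
\[
\PP\Big(\sum_jC_j<n'\Big)\le\exp\Big(\frac{n'}\tau-\frac{qR}2\Big).
\]
The condition on $K$ implies $qR/2\ge n'/\tau+2L-q\ge n'/\tau+L$. A union bound over $x$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:flow}}

Write $\sigma=\sigma(V)$, so that $\sigma^2=\ip m{P(V^2)}-\ip m{(PV)^2}$. Since $0\le V\le H$, we have $\sigma(V^2)\le2H\sigma$. Applying \eqref{eq:defect} to $V^2$ gives
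\[
\gamma\ip m{P(V^2)}\le\ip m{V^2}+\gamma\big(4H\sigma\sqrt\Delta+H^2\Delta\big).
\]
The Bellman equation and Jensen's inequality give
\[
\ip m{V^2}\le\ip m{(r+\gamma PV)^2}\le\gamma^2\ip m{(PV)^2}+2\gamma H+1\le\gamma\ip m{(PV)^2}+2H.
\]
Therefore $t=\sqrt\gamma\,\sigma$ satisfies $t^2\le2H+4H\sqrt\Delta\,t+H^2\Delta$. This implies $t\le\sqrt{2H}+5H\sqrt\Delta$.

The Bellman equation also gives $F(V)=\ip mr-(1-\gamma)\ip\nu V$. By \eqref{eq:defect},
\[
|F(V)|\le2t\sqrt\Delta+H\Delta\le2\sqrt{2H\Delta}+11H\Delta.
\]
If $H\Delta\le\varepsilon^2/36$, the right side is at most $(\sqrt2/3+11/36)\varepsilon<\varepsilon$. \qed

\subsection{Proof of Lemma \ref{lem:bits}}

We may assume $\bar\phi>0$. Let $P$ be the law with density $\phi/\bar\phi$ with respect to the uniform law. Since $\phi\le1$, its divergence from the uniform law is at most $\log(1/\bar\phi)$. Its marginals are $p_c=P(\beta_c=1)=\phi_c^1/(2\bar\phi)$. Divergence from a product law is at least the sum of the divergences of the marginals. With \eqref{eq:div}, this gives $\sum_c(2p_c-1)^2\le2\log(1/\bar\phi)$. Finally,
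\[
\Big(\sqrt{\phi_c^0}-\sqrt{\phi_c^1}\Big)^2=2\bar\phi\big(\sqrt{1-p_c}-\sqrt{p_c}\big)^2\le2\bar\phi\,(2p_c-1)^2,
\]
because $\sqrt{1-p_c}+\sqrt{p_c}\ge1$. Summing over $c$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:tilt}}

The law $\QQ=\PP(\cdot\mid\Ecal)$ is invariant under permutations of the three entries of any slot. This gives the symmetry of $h$. Moreover,
\begin{align*}
\log\frac1{\PP(\Ecal)}=\KL(\QQ\|\PP)
&\ge\sum_c\E_\QQ\KL\big(\QQ(Z_c^2\in\cdot\mid Z_{-c},Z_c^0,Z_c^1)\,\big\|\,\Pcal_c\big)\\
&=\sum_c\E_\QQ\KL\big(\QQ(Z_c^1\in\cdot\mid Z_{-c},Z_c^0,Z_c^2)\,\big\|\,\Pcal_c\big)\\
&\ge\sum_c\E_\QQ\KL\big(\QQ(Z_c^1\in\cdot\mid Z_{-c},Z_c^0)\,\big\|\,\Pcal_c\big).
\end{align*}
The first inequality applies the chain rule given $Z$, and then uses that the discarded entries have a product law under $\PP$. The equality exchanges $Z_c^1$ and $Z_c^2$ in the $c$-th summand. The last inequality is the convexity of the divergence.

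Let $\bar h_c$ be the average of $h$ over $Z_c^1\sim\Pcal_c$. The conditional law in the last line has density $h/\bar h_c$ with respect to $\Pcal_c$. By \eqref{eq:div}, the $c$-th summand is at least
\[
\E\Big[\Big(\sqrt h-\sqrt{\bar h_c}\Big)^2\Big]\ge\E\big[\Var_{Z_c^1}\big(\sqrt h\big)\big],
\]
which proves the lemma. \qed

\end{document}
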